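\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The uniqueness threshold for unions of intervals]{A Short Proof of the Uniqueness Threshold in Fourier Phase Retrieval for Unions of Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xia and Xu proved that a union of at most two intervals is determined, up to translation and reflection, by the Fourier magnitude of its indicator function, and that this fails for unions of exactly $m$ intervals whenever $m\ge 3$. We give a simpler, self-contained proof. All the counterexamples come from one family, made of $m$ translates of $[0,2]\cup[4,5]$ or of its mirror image, so that neither polynomial factorization nor a case distinction in $m$ is needed. Two intervals are recovered by observing that the last linear piece of the autocorrelation is exactly as long as the shorter interval. The same observation yields the stability theorem of Xia and Xu, with smaller constants and for a wider range of errors.
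\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fourier phase retrieval}
A function on the line is usually far from being determined by the magnitude of its Fourier transform. One may hope for more when it is the indicator function of a simple set. For finite unions of intervals, Xia and Xu \cite{XX1,XX2} found the exact threshold: recovery is always unique for one or two intervals, and can fail for each larger number. The purpose of this note is to prove their theorem by looking directly at how intervals overlap.

\subsection{Problem formulation}
We keep the notation of \cite{XX1}. Let $\cI_m$ consist of the functions $\one_\Omega$, where $\Omega\subset\R$ is a union of exactly $m$ pairwise disjoint compact intervals of positive length, and let $\cI:=\bigcup_{m\ge1}\cI_m$. The bounded components of $\R\setminus\Omega$ are the \emph{gaps} of $\Omega$. We write $|\Omega|$ for Lebesgue measure, $t_+:=\max\{t,0\}$, and
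\[
\widehat f(\omega):=\int_\R f(x)\exp(-2\pi\mathrm{i}\,\omega x)\,dx .
\]
Translations and reflections of $f$ leave $|\widehat f|$ unchanged, which leads to the following definition.

\begin{defn}
For $f,g\in\cI$, write $f\sim g$ if $g(x)\equiv f(\sigma x+c)$ for some $\sigma\in\{1,-1\}$ and $c\in\R$. Set
\[
\dist(f,g):=\inf\{\|\tilde f-\tilde g\|_1:\ \tilde f\sim f,\ \tilde g\sim g\}.
\]
\end{defn}

Two questions arise.
\begin{enumerate}[{\bf Problem 1.}]
\item For which $m$ does $|\widehat f|=|\widehat g|$, with $f\in\cI_m$ and $g\in\cI$, force $f\sim g$?
\item For those $m$, how well does the error in the data control $\dist(f,g)$?
\end{enumerate}

\subsection{Our contribution}
The threshold theorem of Xia and Xu consists of Theorems \ref{thm:unique} and \ref{thm:counter} below, and Theorem \ref{thm:stable} is its quantitative companion. Our contribution lies in the proofs, which use nothing beyond the convolution theorem and Plancherel's identity.

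\begin{thm}\label{thm:unique}
Let $f\in\cI_1\cup\cI_2$. If $g\in\cI$ and $|\widehat g|=|\widehat f|$ on $\R$, then $g\sim f$.
\end{thm}

\begin{thm}\label{thm:stable}
Let $f,g\in\cI$ satisfy $\bigl\||\widehat f|^2-|\widehat g|^2\bigr\|_2\le\epsilon$.
\begin{enumerate}[(i)]
\item If $f,g\in\cI_1$ have interval lengths $L$ and $L'$, then
\[
\dist(f,g)\le\sqrt{\frac32}\cdot\frac{\epsilon}{\sqrt{\max\{L,L'\}}}.
\]
\item Let $f\in\cI_2$ have interval lengths $a\le b$ and gap length $d$, and let $g\in\cI_2$ have interval lengths $a'\le b'$ and gap length $d'$. If $0<\mu\le\min\{a,d,a',d'\}$ and $\epsilon<\mu^{3/2}/4$, then
\[
\max\{|a-a'|,|b-b'|\}\le 4\epsilon^{2/3},\qquad
|d-d'|\le\frac{2\epsilon}{\sqrt\mu},\qquad
\dist(f,g)\le 8\epsilon^{2/3}.
\]
If in addition $b-a\ge\mu$ and $b'-a'\ge\mu$, then
\[
\max\{|a-a'|,|b-b'|\}\le\frac{5\epsilon}{\sqrt\mu},\qquad
\dist(f,g)\le\frac{12\epsilon}{\sqrt\mu}.
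\]
\end{enumerate}
\end{thm}

\begin{rem}
The original version \cite{XX1} states bounds linear in $\epsilon$ without the additional hypothesis in (ii). They do not hold in that generality, and the authors have corrected the statement: both the exponent $2/3$ and its optimality appear in the revised version \cite[Theorem 1.3 and Remark 3.2]{XX2}. Theorem \ref{thm:stable} contains the corrected theorem, which assumes $\epsilon\le\mu^{3/2}/64$ and has $6^{4/3}$ and $13\cdot6^{1/3}$ in place of $4$ and $8$. The last assertion of (ii) shows that the linear rate survives when the two intervals are not of nearly equal length. The constant in (i) is that of \cite{XX2}.
\end{rem}

\begin{thm}\label{thm:counter}
For $m\ge3$, let
\[
A_m:=\{0\}\cup\{2,7,12,\ldots,5m-8\},\qquad B:=[0,2]\cup[4,5],\qquad B^*:=5-B.
\]
Then $f_m:=\one_{A_m+B}$ and $g_m:=\one_{A_m+B^*}$ belong to $\cI_m$ and satisfy $|\widehat{f_m}|=|\widehat{g_m}|$ on $\R$, but $f_m\not\sim g_m$.
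\end{thm}

\subsection{Related work}

\subsubsection{The proofs of Xia and Xu}
The counterexamples in \cite{XX1} are built on a factorization theorem for real polynomials. They fall into seven cases: one each for $m=3,4,5,6$, and one for each residue class of $m\ge7$ modulo $3$. The revision \cite{XX2} shortens the proof of the factorization theorem and continues to rely on it. Our pair $f_3,g_3$ is the three-interval example of \cite{XX1}. The new point is that this one example can be prolonged an interval at a time.

Uniqueness is proved in \cite{XX1} through the linear independence of cosines, Taylor coefficients and a monotonicity argument. The proof in \cite{XX2} is much shorter and is the closest to ours. It reads the number of intervals, the measure and the diameter from the autocorrelation, as we do. It then computes the second moment and solves a quadratic equation for the two lengths, while stability needs a separate argument involving a uniform error bound, trapezoid formulas and an auxiliary third set. Here a single overlap formula, Lemma \ref{lem:shape}(ii), replaces all of these.

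\subsubsection{The covariogram}
The autocorrelation of $\one_\Omega$ is Matheron's covariogram of $\Omega$ \cite{Mat}. Its slope at the origin is known to measure the perimeter; see Galerne \cite{Gal} for general measurable sets. Lemma \ref{lem:shape}(i) is the elementary one-dimensional case.

\subsubsection{Homometric sets}
Reflecting one factor of a convolution is the classical way of preserving a Fourier magnitude. See Rosenblatt and Seymour \cite{RS} for finite sets, Benassi, Bianchi and D'Ercole \cite{BBD} for unions of lattice squares, and Novikov and Xu \cite{NX} for a recent general version. This device underlies both the examples of \cite{XX1} and ours. What has to be arranged is that the convolution is an indicator function with a prescribed number of intervals.

\subsection{Organization of the paper}
Theorems \ref{thm:unique}, \ref{thm:stable} and \ref{thm:counter} are proved in Sections \ref{sec:unique}, \ref{sec:stable} and \ref{sec:counter}, respectively. The threshold theorem needs only Sections \ref{sec:unique} and \ref{sec:counter}, which are independent of each other. We do not revisit the supplementary results of \cite{XX1,XX2} on uniqueness for $m\ge3$ under extra geometric conditions.

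\section{Proof of Theorem \ref{thm:unique}}\label{sec:unique}

For $f=\one_\Omega\in\cI$, consider the autocorrelation
\[
C_f(x):=\int_\R f(t)f(t+x)\,dt=|\Omega\cap(\Omega-x)|.
\]
It is even, continuous and compactly supported, and it does not change when $\Omega$ is translated or reflected. Since $\widehat{C_f}=|\widehat f|^2$, we have
\begin{equation}\label{eq:plancherel}
\|C_f-C_g\|_2=\bigl\||\widehat f|^2-|\widehat g|^2\bigr\|_2 .
\end{equation}
We need to know $C_f$ only near the origin and near the right end of its support.

\begin{lem}\label{lem:shape}
Let $f=\one_\Omega\in\cI_m$ and $L:=|\Omega|$.
\begin{enumerate}[(i)]
\item If all intervals and gaps of $\Omega$ have length at least $\mu$, then $C_f(x)=L-m|x|$ for $|x|\le\mu$.
\item Let $m=2$, with interval lengths $a\le b$, gap length $d$ and diameter $D:=L+d$. Then
\[
E_f(y):=C_f(D-y)=\bigl|[0,a]\cap[y-b,y]\bigr|\qquad\text{for all } y\le a+d .
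\]
In particular, on $(-\infty,a+d]$ the function $E_f$ is $1$-Lipschitz and at most $a$, and it equals $\min\{y_+,a\}$ when also $y\le b$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each interval meets its own translate in its length minus $|x|$, and meets the translates of the other intervals in a null set.

(ii) We may take $\Omega=[0,a]\cup[a+d,D]$, so that
\[
\Omega-(D-y)=[y-D,\,y-b-d]\cup[y-b,\,y].
\]
The first interval on the right lies to the left of $\Omega$, since $y-b-d\le a-b\le0$. The second lies to the left of $[a+d,D]$. Up to a null set, only $[0,a]\cap[y-b,y]$ remains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By \eqref{eq:plancherel}, $C_f=C_g$. By Lemma \ref{lem:shape}(i), $f$ and $g$ have the same number $m$ of intervals and the same total length $L$. This settles the case $m=1$.

For $m=2$, Lemma \ref{lem:shape}(ii) gives
\[
C_f(D-y)=y_+\quad(y\le a),\qquad C_f(D-y)\le a<y\quad(a<y\le a+d).
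\]
Hence $D$ is the right end of the support of $C_f$, and $[D-a,D]$ is the longest interval ending at $D$ on which $C_f$ is affine. The same description applies to $g$. Thus $f$ and $g$ share the numbers $a$, $b=L-a$ and $d=D-L$, and $f\sim g$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

Put $H:=C_f-C_g$. This function is even, and $\|H\|_2\le\epsilon$ by \eqref{eq:plancherel}. A discrepancy $\eta$ in the diameter or in the shorter length will produce a ramp of height $\eta$ in $H$. The next lemma bounds the height of such a ramp.

\begin{lem}\label{lem:ramp}
Let $x_0\ge w>0$ and $\eta,\theta\ge0$. If $\min\{u,\eta\}\le|H(x_0-u)|+\theta$ for $0\le u\le w$, then
\[
\min\{\eta,w\}\le\sqrt{\frac32}\cdot\frac{\epsilon}{\sqrt w}+\sqrt3\,\theta .
\]
\end{lem}

\begin{proof}
On $[0,w]$ we have $(u/w)\min\{\eta,w\}\le\min\{u,\eta\}$. Take norms in $L^2(0,w)$ and use $\|H\|_{L^2(0,\infty)}\le\epsilon/\sqrt2$ to get $\min\{\eta,w\}\sqrt{w/3}\le\epsilon/\sqrt2+\theta\sqrt w$.
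\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}~(i)]
Suppose that $L\ge L'$. Since $C_f(x)=(L-|x|)_+$ and $C_g(x)=(L'-|x|)_+$, we have $H(L-u)=\min\{u,L-L'\}$ for $0\le u\le L$. Apply Lemma \ref{lem:ramp} with $x_0=w=L$ and $\theta=0$, and note that $\dist(f,g)\le L-L'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}~(ii)]
Let $L,D$ and $L',D'$ be the total lengths and diameters for $f$ and $g$. We estimate the three quantities of Section \ref{sec:unique} in turn.

\textbf{Step 1: The total length.}
By Lemma \ref{lem:shape}(i), $H=L-L'$ on $[-\mu,\mu]$. Hence
\begin{equation}\label{eq:L}
|L-L'|\le\frac{\epsilon}{\sqrt{2\mu}}.
\end{equation}

\textbf{Step 2: The diameter.}
For this step only, assume by symmetry that $D\ge D'$. For $0\le u\le\mu$, Lemma \ref{lem:shape}(ii) gives
\[
H(D-u)=u-\bigl(u-(D-D')\bigr)_+=\min\{u,D-D'\}.
\]
By Lemma \ref{lem:ramp}, $\min\{D-D',\mu\}\le\sqrt{3/2}\,\epsilon/\sqrt\mu<\mu$. Therefore
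\begin{equation}\label{eq:D}
|D-D'|\le\sqrt{\frac32}\cdot\frac{\epsilon}{\sqrt\mu}.
\end{equation}
As $d=D-L$ and $\sqrt{1/2}+\sqrt{3/2}<2$, it follows that $|d-d'|\le2\epsilon/\sqrt\mu$.

\textbf{Step 3: The shorter length.}
We show that $|a-a'|\le q:=(4\epsilon)^{2/3}$. By symmetry we may assume that $\eta:=a'-a>0$. Put $w:=\min\{\mu,b'-a\}$, and let $y=a+u$ with $0\le u\le w$. Then $y\le\min\{a+d,\,a'+d',\,b'\}$, so Lemma \ref{lem:shape}(ii) gives
\[
E_g(y)-E_f(y)\ge\min\{y,a'\}-a=\min\{u,\eta\}.
\]
With $D^*:=\max\{D,D'\}$, we also have
\[
H(D^*-y)=E_f\bigl(y-(D^*-D)\bigr)-E_g\bigl(y-(D^*-D')\bigr).
\]
One argument on the right is $y$ and the other is $y-|D-D'|$. The Lipschitz bound in Lemma \ref{lem:shape}(ii) thus yields
\[
\min\{u,\eta\}\le|H(D^*-a-u)|+|D-D'| .
\]
Now Lemma \ref{lem:ramp}, together with \eqref{eq:D} and $w\le\mu\le D^*-a$, gives
\begin{equation}\label{eq:a}
\rho:=\min\{\eta,w\}\le(1+\sqrt3)\sqrt{\frac32}\cdot\frac{\epsilon}{\sqrt w}\le\frac{4\epsilon}{\sqrt w}.
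\end{equation}
Hence $\rho^{3/2}\le\rho\sqrt w\le4\epsilon<\mu^{3/2}$. Since $b'-a\ge\eta$, we have $\rho=\min\{\eta,\mu\}$, and so $\eta=\rho\le q$.

\textbf{Step 4: Conclusion.}
Represent $f$ by $[0,a]\cup[a+d,D]$, and $g$ likewise. Using $b=L-a$ and comparing endpoints, we obtain
\begin{align*}
|b-b'|&\le|a-a'|+|L-L'|\le|a-a'|+\epsilon/\sqrt\mu,\\
\dist(f,g)&\le2|a-a'|+|d-d'|+|D-D'|\le2|a-a'|+4\epsilon/\sqrt\mu .
\end{align*}
Since $q<\mu$, we have $\epsilon/\sqrt\mu=q^{3/2}/(4\sqrt\mu)\le q/4$. The two right-hand sides are therefore at most $5q/4\le4\epsilon^{2/3}$ and $3q\le8\epsilon^{2/3}$.

Under the additional hypothesis, $w=\mu$ in Step 3. Then \eqref{eq:a} reads $|a-a'|\le4\epsilon/\sqrt\mu$, and the same two inequalities give the linear bounds.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

Recall that $B=[0,2]\cup[4,5]$ and $B^*=[0,1]\cup[3,5]$. The diagram shows the construction for $m=4$. Each column is a unit cell of $[0,17]$, and the label $j$ marks the cells covered by the $j$th translate.
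\[
\begin{array}{l|*{17}{c}}
A_4+B   &1&1&2&2&1&\cdot&2&3&3&\cdot&\cdot&3&4&4&\cdot&\cdot&4\\
A_4+B^* &1&\cdot&2&1&1&2&2&3&\cdot&\cdot&3&3&4&\cdot&\cdot&4&4
\end{array}
\]

\begin{proof}[Proof of Theorem \ref{thm:counter}]
For $A_3=\{0,2,7\}$, the three translates of $B$ meet only at endpoints, as do those of $B^*$, and
\[
A_3+B=[0,5]\cup[6,9]\cup[11,12],\qquad
A_3+B^*=[0,1]\cup[2,8]\cup[10,12].
\]
Both $A_m+B$ and $A_m+B^*$ end at $5m-3$, and $A_{m+1}=A_m\cup\{5m-3\}$. So each further translate starts exactly where the set ends: it extends the last interval to length $3$ and adds one new interval. By induction, both sets consist of exactly $m$ disjoint intervals, whose lengths from left to right are
\[
(5,\underbrace{3,\ldots,3}_{m-2},1)\qquad\text{and}\qquad(1,6,\underbrace{3,\ldots,3}_{m-3},2).
\]
Thus $f_m,g_m\in\cI_m$. The longest intervals have lengths $5$ and $6$, so $f_m\not\sim g_m$.

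Finally, the translates overlap only in null sets. With $P(\omega):=\sum_{t\in A_m}\exp(-2\pi\mathrm{i}\,\omega t)$, we therefore have $\widehat{f_m}=P\cdot\widehat{\one_B}$ and $\widehat{g_m}=P\cdot\widehat{\one_{B^*}}$. Since $B^*$ is a reflection of $B$, these two functions have the same magnitude.
\end{proof}

\end{document}
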